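# Existence of exact experimental designs with uncorrelated estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a regression model admits an exact design, of any size, under which prescribed pairs of least-squares estimators are uncorrelated. We show that this question is equivalent to Hilbert's tenth problem over the rationals, whose undecidability was recently announced. The equivalence holds for orthogonal two-level main-effect plans on a given list of runs, for centred first-order designs with one pair of uncorrelated slopes, and, in general models, for a fixed number of pairs. If one design point may be used at most once, the first two problems are undecidable by Matiyasevich's theorem alone. In contrast, constraints that all involve one common estimator are decidable, even under limits on replications. When nuisance parameters are allowed, these are the only patterns of zero covariances for which a feasible approximate design always guarantees a feasible exact design.

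## 1. Introduction

Uncorrelated estimation is one of the classical aims of experimental design. It underlies orthogonal main-effect plans (Plackett, 1946; Addelman, 1962), which have also been studied when some runs are not permitted (Cheng and Li, 1993). In optimal design, it appears as a constraint: a criterion is optimized over the designs under which selected covariances vanish.

There are two computational approaches to such constraints. Torsney and Alahmadi (1995) and Mandal et al. (2005) construct *approximate* designs with zero covariances. These must be rounded before use, and rounding generally destroys the zeros. Harman and Rosa (2025) compute *exact* designs of a given size $N$ by mixed-integer linear programming (MILP), and their formulation accepts arbitrary linear constraints on the covariance matrix. To set up the program, they need an initial design that satisfies the constraints, and they name its construction as a topic for further research.

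For a given $N$, finding such a design is a finite problem. However, $N$ must be chosen first, and feasibility depends on its arithmetic. For example, two two-level factors have uncorrelated main effects exactly when the four cell counts are positive and satisfy $d_{00}d_{11}=d_{01}d_{10}$. This is possible if and only if $N$ is composite. We therefore ask: *can one tell whether covariance constraints are satisfiable for some $N$, and how large may $N$ have to be?*

In this paper, we show that the first question is exactly as hard as deciding whether a polynomial has a rational zero. By a recent theorem of OpenAI (2026), it then has no algorithmic solution, and the smallest feasible $N$ has no computable bound. We also determine all patterns of zero covariances for which approximate feasibility implies exact feasibility. Table 1 gives an overview.

| Pairs required to be uncorrelated | Approximate feasibility implies exact | Existence of an exact design | Theorem |
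|---|---|---|---|
| All pairs of two-level main effects | no | H10($\mathbb Q$) | 1 |
| A star and one more pair | no | H10($\mathbb Q$) | 2 |
| A fixed pattern with $10^5$ disjoint pairs | no | H10($\mathbb Q$) | 3, 5 |
| A star | yes | in NP | 4 |
| Any other fixed pattern | no | not settled here | 5 |

*Table 1. A star is a set of pairs with a common member. The entry H10($\mathbb Q$) means equivalence with Hilbert's tenth problem over the rationals.*

The hardness results for exact designs known to us concern problems with finitely many candidates (e.g., Welch, 1982; Černý and Hladík, 2012; Bansal and Xu, 2026). The closest results come from other fields. Sturmfels (1987) related H10($\mathbb Q$) to the rational realizability of matroids. Boege (2021) encoded polynomial systems by Gaussian conditional independence and dependence statements, and Mossé et al. (2024) used independence of events to express products. In Boege's setting, the covariance matrix is otherwise unrestricted, so zero covariances alone are always satisfiable. Here, zeros are the only constraints, and the difficulty comes from the regressors. From this literature, we borrow the decomposition of a polynomial into elementary operations and von Staudt's geometric arithmetic.

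The rest of this section fixes the notation and states the problem. Section 2 gives the reductions from Diophantine equations, and Section 3 compares approximate and exact feasibility. Limits on replications and other variants are treated in Section 4, and Section 5 is a short discussion. The longer proofs are in the appendices.

### 1.1. Notation

The symbols $e_j$, $\mathbf 1$ and $I$ denote a unit vector, the all-ones vector and the identity matrix. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or Frobenius norm. H10($\mathbb Q$) is the problem of deciding whether a polynomial with integer coefficients, in any number of variables, has a rational zero. Two decision problems are *equivalent* if the instances of each can be computably transformed into instances of the other with the same answer.

### 1.2. Designs under covariance constraints

A model is a list of regressors $f_1,\dots,f_n\in\mathbb Q^m$ spanning $\mathbb R^m$. An observation at the design point $i$ has mean $f_i'\beta$ and unit variance, and distinct observations are uncorrelated.

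An *approximate design* is a vector $d$ of nonnegative weights for which $M(d)=\sum_i d_if_if_i'$ is nonsingular. We do not normalize its size $N=\sum_i d_i$. The design is *exact* if its weights are integers. The covariance matrix of the least-squares estimator is $\Sigma=M^{-1}(d)$, with elements $c_{jk}$.

A *pattern* is a graph $H$, with at least one edge, whose vertices are some of the parameters. A design is *feasible* if $c_{jk}=0$ for every edge $\{j,k\}$. The pattern is a *star* if all its edges share a vertex. Feasibility is preserved by scaling, so a feasible exact design exists if and only if a feasible design with rational weights exists.

We often use the first-order model, with mean response
$$\beta_0+\beta_1x_1+\dots+\beta_kx_k,\qquad x\in\mathcal X, \tag{1}$$
where $\mathcal X\subset\mathbb Q^k$ is finite. Let $\mu$ and $V$ be the mean and the covariance matrix of $x$ under the distribution $d/N$. The slope estimators have covariance matrix $V^{-1}/N$, and their covariances with $\hat\beta_0$ form the vector $-V^{-1}\mu/N$.

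We call $d$ *orthogonal* if the slope estimators are mutually uncorrelated, that is, if $V$ is diagonal. We call $d$ *centred* if $c_{0j}=0$ for all $j\ge1$, that is, if $\mu=0$. The two requirements together say that $M(d)$ is diagonal, which is a linear condition on $d$. We will see that orthogonality alone is much harder.

## 2. Diophantine formulation

Let $P\in\mathbb Z[t_1,\dots,t_r]$. We say that a model with a pattern *represents* $P$ if it has design points $i_0,\dots,i_r$ with the following properties.

* **(R1)** Every feasible approximate design has positive weights at these points, and the ratios $t_j=d_{i_j}/d_{i_0}$ form a zero of $P$.
* **(R2)** Every positive zero $t$ of $P$ arises in this way from a feasible design with $d_{i_0}=1$. Its weights can be chosen rational if $t$ is rational, and integer if $t$ is integer.

We start from a normal form. Write $P=0$ as $P_++1=P_-+1$, where $P_\pm$ have nonnegative coefficients. Evaluate both sides from $z_0=1$ and $z_j=t_j$ by additions and multiplications, naming each intermediate value. With repeated doubling and squaring, this gives polynomially many homogeneous equations of the forms
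$$z_a+z_b=z_c,\qquad z_az_b=z_cz_0,\qquad z_a=z_b. \tag{2}$$
Next, replace each occurrence of an unknown by a new copy, and require the copy to equal the original. Finally, multiply each linear equation by its own new positive unknown, which can be given the value 1. This proves the following lemma.

**Lemma 1.** *From $P$, one can compute in polynomial time a system*
$$\sum_{\{a,b\}\in A_\ell}z_az_b=\sum_{\{a,b\}\in B_\ell}z_az_b,\qquad \ell=1,\dots,L, \tag{3}$$
*where $A_1,B_1,\dots,A_L,B_L$ are disjoint families of two-element subsets of $\{0,\dots,q\}$. Every positive solution gives a zero $(z_j/z_0)_{j=1}^r$ of $P$. Every positive zero $t$ extends to a positive solution with $z_0=1$ whose entries are integer polynomials in $t$.*

### 2.1. Orthogonal main-effect plans

**Theorem 1 (Two-level plans).** *From $P$, one can compute in polynomial time a set $\mathcal X\subseteq\{0,1\}^k$ such that orthogonality in model (1) represents $P$. Each run in $\mathcal X$ has at most four factors at level 1.*

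*Proof.* Label the factors by $0,\dots,q$, by two symbols $s$ and $*$, and by $u_\ell,v_\ell$ for $\ell\le L$. Identify a run with the set of its factors at level 1. Call a pair of factors *excluded* if it belongs to some $A_\ell\cup B_\ell$, or if it consists of one of $s,*$ and one of $u_\ell,v_\ell$. The set $\mathcal X$ consists of:

* (a) $\{a,b,s,u_\ell\}$ for $\{a,b\}\in A_\ell$, and $\{a,b,s,v_\ell\}$ for $\{a,b\}\in B_\ell$;
* (b) $\{s,u_\ell,v_\ell\}$ and $\{*,u_\ell,v_\ell\}$;
* (c) all sets with at most two elements, except the excluded pairs.

For every $\ell$, each of these runs satisfies
$$x_*(x_{u_\ell}-x_{v_\ell})=0,\qquad \sum_{A_\ell}x_ax_b-\sum_{B_\ell}x_ax_b=x_s(x_{u_\ell}-x_{v_\ell}). \tag{4}$$
Under an orthogonal design, $0<\mu_j<1$, and $x_ix_j$ has mean $\mu_i\mu_j$ for $i\ne j$. Averaging the first equation in (4) gives $\mu_{u_\ell}=\mu_{v_\ell}$. Averaging the second then shows that $(\mu_0,\dots,\mu_q)$ solves (3). For $j\le r$, the only run containing both $*$ and $j$ is $\{*,j\}$, so its weight is $N\mu_*\mu_j$. This proves (R1) with $i_j=\{*,j\}$.

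For (R2), take the solution $z$ from Lemma 1. Put $Z=z_0+\dots+z_q$, and let $T_\ell\le Z^2$ be the common value of the two sides of (3). Define
$$z_*=1,\qquad z_s=Z,\qquad z_{u_\ell}=z_{v_\ell}=Z+1.$$
Give each run in (a) the weight $z_az_b$. Give the two runs in (b) the weights $Z(Z+1)-T_\ell$ and $Z+1$, respectively.

The runs containing an excluded pair $\{i,j\}$ now have total weight exactly $z_iz_j$. For every other pair, the total is at most $z_iz_j$. Indeed, it is at most $z_aZ$ for $\{a,s\}$, $\{a,u_\ell\}$ and $\{a,v_\ell\}$, it is $(Z+1)^2-T_\ell$ for $\{u_\ell,v_\ell\}$, and it is zero otherwise. Use the two-element runs to raise all these totals to $z_iz_j$.

Now take a large integer $D$. Use the one-element runs to raise the total weight of the runs containing $j$ to $Dz_j$. The nonempty runs then weigh at most $D\sum_jz_j<D^2$, so the empty run can raise $N$ to $D^2$. We obtain $\mu_j=z_j/D\in(0,1)$, and $x_ix_j$ has mean $\mu_i\mu_j$. The design is therefore orthogonal. The run $\{*,j\}$ has weight $z_j$ for $j\le r$, and all weights are integer polynomials in $t$. ∎

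For $P=t_1^2-2$, we obtain a set of runs with an orthogonal approximate design but no orthogonal exact design. For $P=(t_1-2)^2+\sum_{j<r}(t_{j+1}-t_j^2)^2$, there are $O(r)$ factors, and orthogonal exact designs exist, but each has at least $2^{2^{r-1}}$ trials.

### 2.2. Centred designs with one uncorrelated pair

Centring is a star pattern, and so is a single zero covariance. Section 3 shows that either requirement alone is decidable. Their combination can represent every polynomial.

**Theorem 2 (A star and one edge).** *From $P$, one can compute in polynomial time a set $\mathcal X\subset\mathbb Q^k$ such that the constraints $c_{01}=\dots=c_{0k}=c_{12}=0$ in model (1) represent $P$.*

In the construction, centring imposes linear equations on the weights, and $c_{12}$ is a linear combination of their reciprocals. The key step is that such a combination can behave like a square.

**Lemma 2.** *Let $\kappa=(1,-3,3,-1)$ and*
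$$G(u,v)=\sum_{i,j=1}^4\frac{\kappa_i\kappa_j(i+j)^3}{ij+(j-i)u-v}.$$
*There is a positive integer $K_0$ such that, for $0\le u,v\le1/K_0$, all denominators are positive and $G(u,v)\ge0$, with equality if and only if $v=u^2$.*

Both statements are proved in Appendix B.

### 2.3. A fixed number of constraints

In Theorems 1 and 2, the pattern grows with $P$. This can be avoided by moving the complexity into nuisance parameters.

**Theorem 3 (Fixed patterns).** *Let $H$ be a graph with $10^5$ pairwise disjoint edges. From $P$, one can compute a model that has a feasible exact design for $H$ if and only if $P$ has a nonnegative rational zero.*

We have not tried to reduce the constant. The construction, given in Appendix A, makes one linear function of a Schur complement behave like a negative sum of many squares, so that a single equation forces all of them to vanish. It produces constraints of the form $a'\Sigma b=0$, which the next lemma converts into a prescribed pattern.

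**Lemma 3.** *Consider a model with $h$ constraints $a_\ell'\Sigma b_\ell=0$, where $a_\ell,b_\ell$ are rational. Let $H$ have $h$ pairwise disjoint edges. One can compute a model that has a feasible approximate (exact) design for $H$ if and only if the original constraints are satisfied by an approximate (exact) design.*

*Proof.* Denote the original parameter by $\theta$. Assign $a_\ell$ and $b_\ell$ to the two ends of the $\ell$-th chosen edge, and assign $0$ to the remaining vertices. Let $g_j$ be the vector assigned to $j$.

Introduce a parameter $\gamma_j$ for each vertex and parameters $\eta_e^\pm$ for each edge $e$ that was not chosen. Let each new parameter be observed directly at its own design point. Replace $\gamma_j$ by
$$\beta_j=g_j'\theta+\gamma_j+\sum_{e\ni j}(\eta_e^+\pm\eta_e^-),$$
with opposite signs at the two ends of $e$. This is an invertible reparametrization.

On a chosen edge, $c_{jk}=a_\ell'\Sigma b_\ell$. On any other edge, $c_{jk}=g_j'\Sigma g_k+1/d_e^+-1/d_e^-$. The latter can always be made zero by positive weights $d_e^\pm$, which can be rational when $\Sigma$ is rational. ∎

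### 2.4. Undecidability

**Corollary 1.** *For each class of problems in Theorems 1–3, the existence of a feasible exact design is equivalent to H10($\mathbb Q$).*

*Proof.* Replace each variable of a polynomial by a difference of two variables. The original has a rational zero if and only if the new polynomial has a positive rational zero, and the same holds with "nonnegative". Now apply the theorems.

Conversely, write each $d_i$ as a sum of four rational squares, and regard the elements of $\Sigma$ as unknowns. The equations $M(d)\Sigma=I$ and $c_{jk}=0$ are polynomial, and a sum of squares combines them into one. ∎

The preprint of OpenAI (2026) states that no algorithm decides H10($\mathbb Q$). Given this result, all three design problems are undecidable. Moreover, no computable function of the input bounds the size of the smallest feasible design, because such a bound would permit complete enumeration. None of our numbered results depends on that preprint.

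## 3. Approximate and exact feasibility

### 3.1. Stars

**Theorem 4 (Stars).** *Suppose that the pattern is a star and that a feasible approximate design exists. Then there is a feasible exact design for which $\log N$ is bounded by a polynomial in the length of the input. In particular, the existence problem is in NP.*

*Proof.* Let parameter 1 be the centre of the star. The constraints are linear in $x=\Sigma e_1$. We use the substitution $y_i=d_if_i'x$, familiar from linear programming for $c$-optimality (cf. Harman and Jurík, 2008).

Let $S$ be the support of a feasible design, and let $\sigma_i=\operatorname{sign}(f_i'x)$. Then $x$ satisfies the constraints, and
$$\sum_{i\in S}y_if_i=e_1,\qquad \operatorname{sign}(y_i)=\operatorname{sign}(f_i'x)=\sigma_i\quad(i\in S). \tag{5}$$
Conversely, let the regressors in $S$ span $\mathbb R^m$, and let $(x,y)$ satisfy (5) and the constraints. For $i\in S$, put $d_i=y_i/(f_i'x)$ if $\sigma_i\neq0$, and choose any positive $d_i$ if $\sigma_i=0$. Put $d_i=0$ outside $S$. Then $M(d)$ is nonsingular and $M(d)x=e_1$, so $d$ is feasible.

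For fixed $S$ and $\sigma$, these conditions form a rational system of linear equations and strict inequalities. If it is solvable, it has a rational solution of polynomial length. Take $d_i=1$ where $\sigma_i=0$, and clear denominators. ∎

### 3.2. Two disjoint pairs

Consider model (1) on $\mathcal X=\{1,2\}\times\{2,3\}$, with the constraints
$$\operatorname{Cov}(\hat\beta_1,\hat\beta_2)=0,\qquad \operatorname{Cov}(\hat\beta_0,\hat\beta_1-\hat\beta_2)=0. \tag{6}$$
The first constraint says that $V$ is diagonal. Then $c_{0j}=-\mu_j/(NV_{jj})$, so the second says that
$$\frac{(\mu_1-1)(2-\mu_1)}{\mu_1}=\frac{(\mu_2-2)(3-\mu_2)}{\mu_2}=\rho \tag{7}$$
for some $\rho>0$. The product design with $\mu_1=(35+\sqrt{73})/24$ and $\mu_2=8/3$ satisfies (7) with $\rho=1/12$.

For an exact design, $\mu_1$, $\mu_2$ and $\rho$ would be rational. The discriminants of the two quadratic equations for $\mu_1$ and $\mu_2$ in (7) would then be rational squares. They are the last two terms of
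$$(\rho+1)^2,\qquad(\rho-1)^2,\qquad\rho^2-6\rho+1,\qquad\rho^2-10\rho+1,$$
an arithmetic progression with difference $-4\rho\ne0$. By a theorem of Fermat, four distinct rational squares never form an arithmetic progression (see van der Poorten, 2007). Hence no exact design of any size satisfies (6).

### 3.3. Three mutually uncorrelated estimators

Consider model (1) on the five points
$$(0,0,0),\quad(1,3,3),\quad(1,-1,-1),\quad(0,2,-1),\quad(-2,0,3).$$
Let $t=(2\sqrt7-5)/3\approx0.097$, so that $3t^2+10t=1$. The weights
$$\tfrac1{12}\,(48t,\ 1-3t,\ 3-21t,\ 6-6t,\ 2-18t)$$
are positive, sum to 1, and give $\mu=(t,1,-3t)'$. The means of $x_1x_2$, $x_2x_3$ and $x_1x_3$ are $t$, $-3t$ and $10t-1=-3t^2$. This approximate design is therefore orthogonal.

We claim that no exact design is orthogonal. All five points satisfy
$$3x_1=x_3(x_2-2),\qquad x_3(x_1+2)=x_2(4x_1-1). \tag{8}$$
These equations contain no squares, so the mean of every orthogonal design also satisfies them. Eliminating $\mu_3$ gives $3\mu_1(\mu_1+2)=\mu_2(\mu_2-2)(4\mu_1-1)$. With $X=12\mu_1-3$ and $W=4(\mu_2-1)$, this becomes $XW^2=X^2+46X+81$. Hence $X\ne0$, and $(X,Y)=(X,XW)$ lies on the elliptic curve
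$$Y^2=X(X^2+46X+81).$$
The substitution $X=4u-15$, $Y=8v+4u$ transforms it into $v^2+uv=u^3-39u+90$. This is the curve 21A3 of Cremona (1997), which has rank zero and exactly eight rational points. They are the point at infinity, $(0,0)$, $(9,\pm72)$, $(-3,\pm12)$ and $(-27,\pm108)$ in the coordinates $(X,Y)$.

An orthogonal exact design must therefore have $\mu_1\in\{1,0,-2\}$. If $\mu_1$ is $1$ or $-2$, then $x_1$ is constant on the support. If $\mu_1=0$, then (8) gives $\mu=(0,2,-1)'$ or $\mu=0$. In the first case, $x_3$ is constant on the support. In the second, the last four normalized weights are $c(0,2,1,1)$, and the mean of $x_1x_2$ is $-2c$, which forces $c=0$. In every case the information matrix is singular, which proves the claim.

### 3.4. General patterns

**Theorem 5 (Classification).** *A graph $H$ is a star if and only if every model with a feasible approximate design for $H$ also has a feasible exact design for $H$. The models may have parameters that are not vertices of $H$.*

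*Proof.* Stars are covered by Theorem 4. If $H$ has two disjoint edges, apply Lemma 3 to the example in Section 3.2. A graph that is not a star and has no two disjoint edges is a triangle, possibly with isolated vertices. In that case, use the example in Section 3.3, adding a directly observed parameter for each isolated vertex. ∎

## 4. Extensions

### 4.1. Limits on replications

Harman and Rosa (2025) also allow lower and upper limits on the number of trials at each point. We permit the upper limits to be infinite. Feasibility is then no longer preserved by scaling.

**Theorem 6 (Limited replications).**

*(i) For each class of problems in Theorems 1 and 2, the existence of a feasible exact design with $d_i\le1$ at one specified point is undecidable.*

*(ii) Suppose that the covariance constraints are rational linear equations and inequalities involving one column of $\Sigma$. Then the existence of an exact design satisfying them is decidable, under arbitrary limits on replications.*

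*Proof.* (i) By (R1) and (R2), a feasible exact design with $d_{i_0}\le1$ exists if and only if $P$ has a zero in positive integers. This is undecidable (Matiyasevich, 1993).

(ii) We use the theorem of Bel'tyukov (1976) and Lipshitz (1978): solvability in integers is decidable for systems of linear equations, linear inequalities and divisibility relations between linear polynomials.

Let the column be $x=\Sigma e_1$. Enumerate the spanning supports $S$ compatible with the limits, and the sign vectors $\sigma$ in (5). For an exact design, $x$ and $y$ are rational. Thus there is a positive integer $\lambda$ for which $\xi=\lambda x$, $\eta=\lambda y$ and $u_i=f_i'\xi$ are all integer. System (5) and the covariance constraints are linear in $(\lambda,\xi,\eta,u)$.

If $\sigma_i\ne0$, then $d_i=\eta_i/u_i$ is an integer exactly when $u_i\mid\eta_i$. Its limits become linear inequalities, because the sign of $u_i$ is known. If $\sigma_i=0$, any permitted positive $d_i$ will do. Each of the finitely many cases is therefore decidable. ∎

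### 4.2. Approximate designs

The constructions in Theorems 1 and 2 take polynomial time, and (R1) and (R2) cover real zeros. For these two classes, the existence of a feasible approximate design is therefore polynomial-time equivalent to the existence of a real zero of a polynomial. That is, it is $\exists\mathbb R$-complete.

### 4.3. Small correlations

Suppose that $c_{jk}=0$ is relaxed to $c_{jk}^2<\varepsilon c_{jj}c_{kk}$ for a rational $\varepsilon>0$. The feasible set is then relatively open in the nonnegative orthant, so it contains a rational point whenever it is nonempty. Existence is decidable by Tarski's procedure for real polynomial inequalities. Undecidability thus comes from requiring exact zeros.

## 5. Discussion

We have shown that choosing the size of an experiment with uncorrelated estimators is a general Diophantine problem. This has three consequences for computation.

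1. One can find an initial design for the MILP approach by trying $N=m,m+1,\dots$, provided that a feasible design exists. If H10($\mathbb Q$) is undecidable, this search has no valid general stopping rule. With one limited design point, the conclusion is unconditional.
2. A feasible approximate design does not certify that the search will succeed. This already fails in a $2\times2$ factorial experiment with two constraints.
3. When all constraints involve one estimator, system (5) either supplies a feasible exact design or shows that none exists.

These are worst-case results, and the designs in our reductions are far from balanced. We have not settled decidability for small fixed patterns other than stars. The first open cases are two disjoint edges and a triangle, and Section 3 shows that both already lead to nontrivial Diophantine equations.

## Appendix A. Construction for a fixed pattern

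Here we prove Theorem 3.

### A.1. Conditions on a Schur complement

Split the parameter into $\tau\in\mathbb R^k$ and $\nu$, and regard $M(d)$ as the quadratic form $\sum_id_i(f_i'\beta)^2$. Suppose that $M_{\nu\nu}$ is nonsingular. For fixed $\tau$, the form is minimized at $\hat\nu=R\tau$, with minimum $\tau'C\tau$, where
$$R=-M_{\nu\nu}^{-1}M_{\nu\tau},\qquad C=M_{\tau\tau}-M_{\tau\nu}M_{\nu\nu}^{-1}M_{\nu\tau}.$$
If $M$ is also nonsingular, then $\Sigma_{\tau\tau}=C^{-1}$ and $\Sigma_{\nu\tau}=RC^{-1}$.

**Lemma 4.** *Consider $h$ conditions $\operatorname{tr}(CH_\ell)=0$ and $h'$ conditions of the form $a'Re_p=\kappa$, all with rational coefficients. One can compute a model with $\binom{k(h+1)}2+h'$ constraints of the form $a'\Sigma b=0$ that has a feasible exact design if and only if the conditions hold for some nonnegative rational weights with $M_{\nu\nu}$ nonsingular.*

*Proof.* Substitute $\tau=\theta^{(0)}+\sum_\ell H_\ell\theta^{(\ell)}$, where each $\theta^{(\ell)}\in\mathbb R^k$. The block $(0,\ell)$ of the Schur complement for $\theta$ is $CH_\ell$. Add all regressors $g=(g^{(0)},\dots,g^{(h)})$ that involve only $\theta$, have entries in $\{0,\pm1\}$, and satisfy $g^{(0)}\perp g^{(\ell)}$ for all $\ell\ge1$. They change neither the traces of these blocks nor the minimizer $\hat\nu$.

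Require the components of $\hat\theta$ to be mutually uncorrelated. The new Schur complement is then diagonal, so $\operatorname{tr}(CH_\ell)=0$.

Conversely, suppose that these traces vanish. The regressors with $g^{(0)}=e_i+e_j$ and $g^{(\ell)}=e_i-e_j$ can cancel the diagonal of each block $(0,\ell)$. Regressors with two nonzero entries can then cancel all other off-diagonal elements, and unit regressors make the diagonal positive. All weights used are nonnegative and rational.

Finally, when $\Sigma_{\theta\theta}$ is diagonal, $a'Re_p=\kappa$ holds exactly when the estimators of $a'\nu-\kappa\theta_p^{(0)}$ and $\theta_p^{(0)}$ are uncorrelated. ∎

We will apply the lemma with $k=28$, $h=14$ and $h'=5$. This gives $87\,995$ constraints, so Lemma 3 will complete the proof.

### A.2. A planar form of the equation

For each unknown in (2), introduce nonnegative vectors $U_a,V_a\in\mathbb R^2$. Write $\parallel$ for linear dependence, and require
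$$U_a\parallel U_0,\qquad V_a\parallel V_0,\qquad U_a+V_a\parallel U_0+V_0.$$
If $U_0,V_0$ are independent, this says that $U_a=z_aU_0$ and $V_a=z_aV_0$, with $z_a\ge0$ and $z_0=1$. Following von Staudt, we express the three kinds of equations in (2) as
$$U_a+U_b=U_c,\qquad U_a+V_0\parallel U_c+V_b,\qquad U_a=U_b.$$

Name each sum that appears in a dependence as a new unknown. Replace every occurrence of an unknown by its own copy, and link the copies by a chain of equalities. Give each copy that is not in a dependent pair a new partner, which occurs in no equation.

We obtain disjoint pairs of nonnegative vectors $x_{g1}\parallel x_{g2}$, subject to equations
$$\sum_{g,i}a_{\ell gi}x_{gi}=0,\qquad \ell=1,\dots,L, \tag{9}$$
where $L$ now denotes their number and $a_{\ell gi}\in\{0,\pm1\}$. Each pair occurs in at most six equations. Let $g=1$ and $g=2$ be the pairs coming from $U_0\parallel U_0$ and $V_0\parallel V_0$.

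Thus $P$ has a nonnegative rational zero if and only if this system has a rational solution with $U_0,V_0$ independent. In that case, we may take $U_0=e_1$ and $V_0=e_2$.

### A.3. The model

**Null vectors.** Write vectors in $\mathbb R^{11}$ as $\phi=(\pi,v)$. Here $v\in\mathbb R^4$, and $\pi$ is a polynomial in $\xi$ of degree at most 6, identified with its coefficients. The unit vector of a constant coefficient is denoted by $e_0$.

For each pair $g$, choose a monic integer polynomial $\pi_g$ of degree 6 with $\pi_g(0)\ne0$ that vanishes at $3^\ell$ whenever $g$ occurs in equation $\ell$. Consider also the polynomials $(\xi-3^\ell)(1+\xi)^i$ for $\ell\le L$ and $0\le i\le4$. Choose an integer $K$ with $K\pi(0)^2>\|\pi\|^2$ for all these polynomials, and define the symmetric matrix $Q$ by
$$\phi'Q\phi=K\pi(0)^2-\|\phi\|^2.$$
By the four-square theorem, each of the polynomials extends to an integer vector $(\pi,v)$ with $\phi'Q\phi=0$ and $v\neq0$. Let $\phi_g$ be such an extension of $\pi_g$.

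For each $\ell$, take extensions of the five polynomials $(\xi-3^\ell)(1+\xi)^i$, apply all permutations and sign changes to $v$, and include the negatives of the resulting vectors. Their nonnegative combinations fill the space
$$\mathcal V_\ell=\{(\pi,v):\deg\pi\le5,\ \pi(3^\ell)=0\}.$$
For each of these vectors, add an *auxiliary pair* $g$ with that vector as $\phi_g=(\pi_g,v_g)$. Put $a_{\ell g1}=1$, and set its other coefficients to zero.

Write $x_{gi}^{(p)}$ for the $p$-th coordinate of $x_{gi}$, and consider the system
$$\sum_{g,i}a_{\ell gi}x_{gi}^{(p)}\phi_g=0,\qquad \ell\le L,\quad p=1,2, \tag{10}$$
where the sum includes the auxiliary pairs. Its coefficient of $\xi^6$ is (9). Conversely, if (9) holds, the contribution of the original pairs lies in $\mathcal V_\ell$, and the auxiliary pairs can cancel it. Hence every rational solution of (9) extends to one of (10).

**Nodes.** Put
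$$B_{gi}(\xi)=\sum_\ell\frac{a_{\ell gi}}{3^\ell-\xi}.$$
Let $\mathcal B$ be the list of nonzero functions among all $B_{g1}$, $B_{g2}$ and $B_{g1}-B_{g2}$. Their coefficients are integers of absolute value at most 2, so $B(0)\ne0$ for every $B\in\mathcal B$.

Let $\xi_j=j\varepsilon$ for $j\le L$, and write $\langle B,y\rangle=\sum_jB(\xi_j)y_j$. Choose a rational $\varepsilon>0$ so small that:

* (a) $\xi_j<1$ and $B(\xi_j)\neq0$ for all $j$ and all $B\in\mathcal B$;
* (b) $\phi'Q\phi\le2K\pi(\xi_j)^2-\|\phi\|^2/2$ for all $j$ and all $\phi=(\pi,v)$;
* (c) if $L$ of the equations $y_j=0$ and $\langle B,y\rangle=B(0)$, with at least one of the second kind, have a unique solution, then it satisfies $\mathbf 1'y\ge1/2$.

Condition (a) holds by continuity. Condition (b) follows from the Cauchy–Schwarz inequality once $4K\sum_{i=1}^6\xi_j^{2i}\le1$.

For (c), the chosen functions $B$ must be linearly independent, and their number equals the number of coordinates $y_j$ not set to zero. Their span has a basis of the form $\xi^{n_i}+O(\xi^{n_i+1})$, with $0=n_1<n_2<\cdots$. After scaling, the equations in these coordinates become
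$$\sum_j\bigl(j^{n_i}+O(\varepsilon)\bigr)y_j=\begin{cases}1,&i=1,\\0,&i>1.\end{cases}$$
The generalized Vandermonde matrix $(j^{n_i})$ is nonsingular, so $\mathbf 1'y\to1$ as $\varepsilon\to0$. There are finitely many such systems, and a suitable $\varepsilon$ can be found by search.

**Regressors.** The function $B_{gi}\pi_g/\pi_g(0)$ is a polynomial of degree at most 5 with constant term $B_{gi}(0)$. Let $\rho_{gi}$ be its coefficient vector. The parameters are
$$\tau=(\tau_1,\tau_2,\zeta)\in\mathbb R^{11}\times\mathbb R^{11}\times\mathbb R^6,\qquad \nu=(y,\omega),$$
where $y\in\mathbb R^L$ and $\omega$ has one coordinate for each pair. Put $\psi_{gi}=\langle B_{gi},y\rangle-\rho_{gi}'\zeta$.

For each $j$, there is a design point with mean response $y_j$ and weight $\lambda_j$. For each pair $g$, there are four design points with mean responses
$$\omega_g-\phi_g'\tau_1,\qquad\omega_g-\phi_g'\tau_2,\qquad\omega_g-\psi_{g1},\qquad\omega_g-\psi_{g2}.$$
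Let $w_{g1},\dots,w_{g4}$ be their weights. The sum $s_g$ of these weights is positive when $M_{\nu\nu}$ is nonsingular.

Minimizing over $\omega$ (the star–mesh transformation) leaves the quadratic form
$$\sum_j\lambda_jy_j^2+\sum_g\Bigl[\frac{w_{g1}w_{g2}}{s_g}\bigl(\phi_g'(\tau_1-\tau_2)\bigr)^2+\frac{w_{g3}w_{g4}}{s_g}(\psi_{g1}-\psi_{g2})^2+\sum_{p,i}x_{gi}^{(p)}(\phi_g'\tau_p-\psi_{gi})^2\Bigr], \tag{11}$$
where we define $x_{gi}^{(p)}=w_{gp}w_{g,i+2}/s_g$. These vectors are nonnegative and satisfy $x_{g1}\parallel x_{g2}$. Every nonnegative rational dependent pair arises in this way: write $x_{gi}^{(p)}=u_pv_i$ with $u,v\ge0$ and $u\ne0$, and take the weights $(\mathbf 1'u+\mathbf 1'v)(u_1,u_2,v_1,v_2)$.

**Conditions.** For a small rational $\delta\in(0,1/4]$, to be fixed below, we require:

* (C1) $\mathbf 1'\hat y=\delta$ at $\tau=(0,0,e_0)$;
* (C2) $\operatorname{tr}(QC_{\tau_p\tau_p})=0$ and $C_{\zeta\tau_p}e_0=0$ for $p=1,2$;
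* (C3) for $g,p\in\{1,2\}$, when $\tau_p=e_0$ and the rest of $\tau$ is zero, $\hat\omega_g$ equals $\pi_g(0)/2$ if $g=p$, and $0$ otherwise.

These are 14 conditions on $C$ and five conditions on $R$, as announced.

### A.4. From the weights to a zero of the polynomial

Suppose that rational weights satisfy (C1)–(C3). The constants in the $O(\cdot)$ terms below are computable from the model and depend on neither $\delta$ nor the weights.

*Step 1: the weights $\lambda_j$ dominate.* At $\tau=(0,0,e_0)$, the form (11) equals
$$\sum_j\lambda_jy_j^2+\sum_{B\in\mathcal B}w_B\bigl(\langle B,y\rangle-B(0)\bigr)^2.$$
Here $w_B=x_{gi}^{(1)}+x_{gi}^{(2)}$ for $B=B_{gi}$, and $w_B=w_{g3}w_{g4}/s_g$ for $B=B_{g1}-B_{g2}$.

We use Jacobi's formula for weighted least squares (see Ben-Tal and Teboulle, 1990). It states that the minimizer is a convex combination $\sum_S\alpha_Sy^S$ of the solutions of the nonsingular square subsystems $S$. The coefficient $\alpha_S$ is proportional to the squared determinant of $S$ times the product of its weights.

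Let $\alpha_0$ belong to the subsystem $y=0$. By (c),
$$\mathbf 1'\hat y\ge(1-\alpha_0)/2. \tag{12}$$
Thus (C1) gives $\alpha_0\ge1-2\delta\ge1/2$, and in particular $\lambda_{\min}=\min_j\lambda_j>0$. Replacing the equation $y_j=0$ by the equation of $B$ gives a subsystem with
$$\frac{w_BB(\xi_j)^2}{\lambda_j}=\frac{\alpha_S}{\alpha_0}\le4\delta.$$
By (a), it follows that $w_B=O(\delta)\lambda_{\min}$ for every $B\in\mathcal B$.

*Step 2: equations (10) hold.* Let $\Lambda=\operatorname{diag}(\lambda_j)$. Write the $(y,y)$ block of (11) as $\Lambda+E$ and its $(y,\zeta)$ block as $F$. By Step 1, both $\|E\|$ and $\|F\|$ are $O(\delta)\lambda_{\min}$. Hence $J=(\Lambda+E)^{-1}$ satisfies
$$\Lambda^{1/2}J\Lambda^{1/2}=I+O(\delta). \tag{13}$$

Fix $p$. The $(y,\tau_p)$ block is $-\Gamma$, where the rows of $\Gamma$ are the transposes of
$$\gamma_j=\sum_{g,i}x_{gi}^{(p)}B_{gi}(\xi_j)\phi_g.$$
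Define
$$T=\sum_j\frac{\|\gamma_j\|^2}{\lambda_j},\qquad \sigma=\sum_{g,i}x_{gi}^{(p)}B_{gi}\pi_g.$$
The polynomial part of $\gamma_j$, evaluated at $\xi_j$, equals $\sigma(\xi_j)$. This identity lets the six coefficients of $\sigma$ control all $L$ rows of $\Gamma$.

The second condition in (C2) reads $\sigma+F'J\Gamma e_0=0$. Therefore $\|\sigma\|^2=O(\delta^2)\lambda_{\min}T$, and (b) gives
$$\sum_j\frac{\gamma_j'Q\gamma_j}{\lambda_j}\le-\frac T2+O(\delta^2)T.$$
The $(\tau_p,\tau_p)$ block of (11) is a combination of the matrices $\phi_g\phi_g'$, and $\phi_g'Q\phi_g=0$. The first condition in (C2), together with (13), thus yields
$$0=\operatorname{tr}(J\Gamma Q\Gamma')=\sum_j\frac{\gamma_j'Q\gamma_j}{\lambda_j}+O(\delta)T\le\Bigl(-\frac12+O(\delta)\Bigr)T.$$
Fix $\delta$ so that the last bracket is negative. Then $T=0$, so $\Gamma=0$. The Cauchy matrix with elements $1/(3^\ell-\xi_j)$ is nonsingular, so $\Gamma=0$ for both values of $p$ is equivalent to (10).

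*Step 3: $U_0$ and $V_0$ are independent.* Since $\Gamma=0$, we have $\hat y=0$ at the values of $\tau$ in (C3). Hence $\hat\omega_g=\pi_g(0)w_{gp}/s_g$. For $g=1$, condition (C3) gives $w_{11}=s_1/2$ and $w_{12}=0$, so
$$2U_0=x_{11}+x_{12}=(s_1/4)e_1.$$
Similarly, $2V_0=(s_2/4)e_2$. By Section A.2, $P$ has a nonnegative rational zero.

### A.5. From a zero of the polynomial to the weights

A nonnegative rational zero gives a rational solution of (10) with $U_0=e_1$ and $V_0=e_2$. Choose rational weights that produce these pairs, using $(4,0,2,2)$ for $g=1$ and $(0,4,2,2)$ for $g=2$.

For any positive $\lambda_j$, the block $M_{\nu\nu}$ is nonsingular and $\Gamma=0$. Dividing the polynomial part of (10) by $3^\ell-\xi$ and summing over $\ell$ gives $\sigma=0$. Hence (C2) and (C3) hold.

It remains to satisfy (C1). If all $\lambda_j$ are large rational numbers, then $\mathbf 1'\hat y<\delta$. Now decrease $\lambda_1$ towards zero. Since $w_B>0$ for $B=B_{11}$, we have $\alpha_0\to0$, and (12) shows that $\mathbf 1'\hat y$ eventually exceeds $\delta$. This quantity is a fractional-linear function of $\lambda_1$ with rational coefficients, continuous for $\lambda_1>0$. It therefore equals $\delta$ at a positive rational value. Lemmas 4 and 3 now prove Theorem 3. ∎

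## Appendix B. Proofs

*Proof of Lemma 2.* Put $S=i+u$, $T=j-u$ and $\Delta=v-u^2$. The denominator is $ST-\Delta$, and $S+T=i+j$. We have
$$\frac{(S+T)^3}{ST-\Delta}=\Bigl(\frac{S^2}T+3S+3T+\frac{T^2}S\Bigr)+\Delta\Bigl(\frac S{T^2}+\frac3T+\frac3S+\frac T{S^2}\Bigr)+\frac{\Delta^2(S+T)^3}{S^2T^2(ST-\Delta)}.$$
Each term in the two brackets is a polynomial of degree at most 2 in $i$ or in $j$. Summation against $\kappa$ is a third difference, so these terms vanish. Hence $G=\Delta^2g(u,v)$, where $g$ is continuous near the origin and
$$g(0,0)=\sum_{i,j}\kappa_i\kappa_j\Bigl(\frac1i+\frac1j\Bigr)^3=6\sum_i\frac{\kappa_i}i\sum_j\frac{\kappa_j}{j^2}=6\cdot\frac14\cdot\frac{25}{48}>0.$$
Choose $K_0$ so that $g$ and all denominators are positive on $[0,1/K_0]^2$. ∎

*Proof of Theorem 2.* Start from system (3). Introduce variables $h$, $z_a$ and $y_{ab}$ for $0\le a\le b\le q$, restricted by the linear equations
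$$\sum_{A_\ell}y_{ab}=\sum_{B_\ell}y_{ab},\qquad\ell=1,\dots,L.$$
Put $u_{ab}=z_a+z_b$ and $v_{ab}=y_{aa}+2y_{ab}+y_{bb}$. Form the following list of linear forms, each with a coefficient $\alpha_s$:

* $h$, $z_a$, $y_{ab}$, $h-K_0u_{ab}$ and $h-K_0v_{ab}$, with coefficient 0;
* $ijh+(j-i)u_{ab}-v_{ab}$ for $1\le i,j\le4$, with coefficient $\kappa_i\kappa_j(i+j)^3$.

Let $W$ be the linear space of the vectors of values of these forms. For a positive $w\in W$,
$$\sum_s\frac{\alpha_s}{w_s}=\frac1h\sum_{a\le b}G\Bigl(\frac{u_{ab}}h,\frac{v_{ab}}h\Bigr). \tag{14}$$
By Lemma 2, this vanishes if and only if $hv_{ab}=u_{ab}^2$ for all $a\le b$. Taking $a=b$ first, we see that this is equivalent to $hy_{ab}=z_az_b$ for all $a\le b$. In that case, $z$ solves (3), and the ratios $y_{0j}/y_{00}=z_j/z_0$ form a zero of $P$.

Conversely, take a solution $z$ from Lemma 1 and a large integer $D$. Give the variables $h,z_a,y_{ab}$ the values $D^2,Dz_a,z_az_b$. All forms are then positive, (14) vanishes, and $y_{00}=1$. All values are integer polynomials in $t$.

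It remains to express these conditions by covariances. Compute a rational matrix of full row rank with kernel $W$, and let $b_s$ be its columns. Let $\mathcal X$ consist of the points $(\pm e_s,b_s)$. A design is centred if and only if the two points with index $s$ have a common weight $w_s$ and $w\in W$. Its information matrix is then block diagonal, with blocks
$$N,\qquad2\operatorname{diag}(w),\qquad2\sum_sw_sb_sb_s'.$$
This matrix is nonsingular exactly when $w$ is positive.

Let $\gamma$ be the vector of slopes corresponding to the middle block. Then $\operatorname{Cov}(\mathbf 1'\hat\gamma,\alpha'\hat\gamma)$ is one half of (14). Since $\mathbf 1$ and $\alpha$ are linearly independent, an invertible rational linear change of the factors makes $\mathbf 1'\gamma$ and $\alpha'\gamma$ the first two slopes. Such a change preserves centring. Properties (R1) and (R2) now hold with $i_j$ chosen as either point belonging to the form $y_{0j}$. ∎
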